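# Polynomial-Time Selection of Separated, Well-Visited Chain Event Graphs of Bounded Delay when the Variable Order is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact searches for a Chain Event Graph (CEG) take time at least exponential in the number of variables. Non-local priors were introduced to steer heuristic searches by keeping distinct stages apart. We show that such separation also makes possible a polynomial-time search with a guarantee, even when the variable order is unknown. Suppose that a stratified CEG on $n$ variables has three properties. Its stages are at least $\delta$ apart, each of its edges is used with probability at least $\kappa$, and distinct positions can be told apart within $h$ variables. For fixed $\delta,\kappa,h$, our algorithm needs only $O(\log n)$ observations to return, with high probability, a CEG of bounded width that scores at least as well as the generating one. This holds for every score that is additive over the variables' count tables. No faithfulness or mixing condition is imposed, and a variable may depend on all its predecessors. The selected model estimates the joint law at the optimal rate up to a logarithm. If learning parity with noise is hard, the running time cannot also be polynomial in $1/\delta$ and $1/\kappa$, even for $h=1$, although it can be when the order is known.

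**Keywords:** chain event graph, Bayesian model selection, non-local prior, variable order, probabilistic automata, computational complexity.

## 1 Introduction

A Chain Event Graph (CEG) describes a discrete process by merging those vertices of an event tree from which the process unfolds in the same way (Smith and Anderson (2008)). The graph can be far smaller than the tree. A CEG on $n$ binary variables may have two vertices per variable, while its tree has $2^n$ leaves and every variable depends on all the earlier ones.

Model selection has not been able to exploit this economy. The agglomerative search of Freeman and Smith (2011) and its faster variant by Strong and Smith (2022) work on the event tree for a given variable order. The dynamic programmes of Silander and Leong (2013) and Cowell and Smith (2014) also choose the order, but they visit every subset of the variables. The recent exact method of Leonelli (2026) avoids the tree, and its cost is still exponential in $n$. For simple CEGs, Leonelli and Varando (2022) choose the order greedily or by enumeration.

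Collazo and Smith (2016) argued that searching a large CEG space requires a prior commitment to parsimony. They expressed it through non-local priors (NLPs; Johnson and Rossell (2010)), which keep the probability vectors of distinct stages apart. They then ran a greedy search with the order fixed. Their proposal suggests a basic question. Does separation between stages make it possible to search over all orders and stagings in polynomial time, with a guarantee on the Bayes factor?

We prove that it does, under two further conditions. The edges of the generating CEG must have visit rates bounded below, and its vertices must become distinguishable within a bounded number of steps. When these bounds and the separation are fixed, Theorem 1 gives a polynomial-time search whose output, with high probability, scores at least as well as the generating CEG. To our knowledge this is the first such guarantee for CEGs with an unknown order and no bound on the number of parents of a variable.

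The closest earlier results concern probabilistic automata. Ron et al. (1998) and Clark and Thollard (2004) learn automata with distinguishable states in polynomial time, but they read the symbols in the generating order. Without distinguishability, the problem is as hard as learning parity with noise (Kearns et al. (1994)). Unknown structure can be learned for trees (Chow and Liu (1968)), for latent trees with invertible transition matrices (Mossel and Roch (2006)), and under bounds on treewidth or degree (Narasimhan and Bilmes (2004); Abbeel et al. (2006); Chechetka and Guestrin (2007)). The dependence graphs of our CEGs may be complete. Bhargava et al. (2024) study the recovery of a variable order for algebraic branching programs, where the input is a polynomial and not a sample.

Not knowing the order carries a real cost. Theorem 2 exhibits CEGs with polynomially small separation and visit rates that are easy to learn when the order is given. When it is withheld, they are as hard to learn as noisy parities.

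Section 2 defines the model class and the scores. Section 3 states the main theorem and develops the search. Section 4 gives two examples that mark the limits of the result, and Section 5 concludes. Proofs are in the appendices.

## 2 Chain Event Graph

### 2.1 CEG Modelling

Let $V$ be a set of $n\ge2$ variables, each with finitely many outcomes and at least two. A *stratified CEG* specifies an order on $V$. The *situations* of a variable are the assignments to its predecessors. They are partitioned into *stages*, and each stage carries a probability vector for that variable.

Two situations of a variable are in the same *position* if every common continuation, including the empty one, leads them to the same stage. The positions are the vertices of the CEG. A position determines the *future law*, that is, the conditional law of all the remaining variables.

In the analysis we number the variables $1,\dots,n$ in the generating order. The algorithm sees only their *names*, which carry no information about this order. We write $s_t$ for the position occupied just before $X_t$, and $X_A=(X_t)_{t\in A}$. Intervals are intervals of integers, and $\|\cdot\|$ is total variation distance.

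### 2.2 Separation, Visit Rates and Delay

**Definition 1.** A stratified CEG belongs to $\mathcal C(\delta,\kappa,h)$ if it satisfies the following conditions.

- **(A1) Separation.** The probability vectors of distinct stages of a variable are at distance at least $\delta$.
- **(A2) Visit rates.** $P(s_t=u,\ X_t=x)\ge\kappa$ for every $t$, every position $u$ of $X_t$ and every outcome $x$.
- **(A3) Delay.** Any two distinct positions of a variable lead to distinct stages after some common continuation of length at most $h-1$.

Condition (A1) describes the support of an NLP that vanishes whenever two stages are closer than $\delta$. Condition (A3) concerns only the coloured graph. The case $h=1$ gives the simple CEGs, in which stages and positions coincide.

Throughout, put
$$w=\lfloor1/\kappa\rfloor,\qquad \gamma=\kappa^h\delta,\qquad \varrho=\sqrt{1-\gamma^2}.$$
The letter $C$ and the notation $O(\cdot)$ refer to constants that depend only on $\delta,\kappa,h$, and $C$ may change from line to line. By (A2), each variable has at most $w$ pairs (position, outcome), and every stage probability is at least $\kappa$.

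We often use the following *block property*. Take two laws on the same block of at most $h$ variables, each a product of stage probabilities of those variables. If the laws differ, their distance is at least $\gamma$. To see this, take the shortest initial part of the block on which they differ. Some assignment to all but the last variable of that part has the same probability under both laws, at least $\kappa^h$, and leads to different stages.

In particular, distinct positions give laws for the next $h$ variables that are at least $\gamma$ apart. Here and below, a block is truncated if too few variables remain.

### 2.3 Scores

We observe $N$ independent complete records. For each variable, a CEG yields a table of counts whose rows are stages and whose columns are outcomes. A score is *additive* if it is a sum over the variables of functions of these tables, each invariant under permutations of the rows.

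The maximised log-likelihood and BIC are additive. So is the log marginal likelihood under Dirichlet priors whose hyperparameters depend only on the variable and its number of stages. The same holds for the full product NLP (fp-NLP) of Collazo and Smith (2016) built on such priors. For a variable with stage vectors $\pi_1,\dots,\pi_k$, the fp-NLP has density proportional to
$$\prod_{i<j}d(\pi_i,\pi_j)^{2\rho}\prod_i\mathrm{Dir}(\pi_i).$$
Hyperparameters propagated from a phantom sample are treated in Corollary 2.

## 3 Using Separation to Search over Variable Orders

Our main result is the following.

**Theorem 1.** *Fix $\delta,\kappa,h$. There are a constant $C$ and a deterministic algorithm with the following property. The input is a number $\eta\in(0,1/2)$, an additive score, and $N\ge C\log(n/\eta)$ independent observations from a CEG in $\mathcal C(\delta,\kappa,h)$ whose variable order is unknown. The algorithm uses at most $(nN/\eta)^C$ operations and score evaluations. It returns a stratified CEG with at most $w$ stages and at most $w^{2w+1}$ positions per variable. With probability at least $1-\eta$, this CEG scores at least as well as the generating CEG.*

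*Proof.* See Appendix G.

For a marginal likelihood score, the Bayes factor of the selected CEG against the generating one is therefore at least one. The theorem does not assert that the global maximum is attained. Nor does it assert that the generating order is recovered, since different orders can describe the same law.

There is also a Bayesian reading. Suppose that the CEG and its parameters are drawn from any prior supported on $\mathcal C(\delta,\kappa,h)$. A posterior draw then has the same joint law with the data as the generating CEG. So, with probability at least $1-\eta$, the output scores at least as well as an exact draw from the posterior over orders and stagings.

The guarantee on the score gives a rate of estimation. Write $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$.

**Corollary 1.** *In Theorem 1, score by the maximised log-likelihood, or by the log marginal likelihood under a fixed symmetric Dirichlet prior or its Euclidean fp-NLP. Let $\hat P$ be the maximum likelihood estimate in the selected CEG. With probability at least $1-2\eta$,*
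$$H^2(P,\hat P)\le C'\,\frac{n\log(nN)+\log(1/\eta)}{N},$$
*where $C'$ depends only on $\delta,\kappa,h$ and the prior.*

When $\kappa<1/2$ and $N\ge n$, the class contains product laws on binary variables for which the minimax rate is of order $n/N$. The bound is thus optimal up to its logarithm.

**Corollary 2.** *Score by the log marginal likelihood under Dirichlet priors obtained by conserving and uniform propagation of a phantom sample of size $\bar\alpha>0$. For every $\varepsilon\in(0,1)$, Theorem 1 holds with cost $(nN/(\eta\varepsilon))^C$ and with a loss of at most $\varepsilon$ in the score.*

*Proof of Corollaries 1 and 2.* See Appendix H.

We now develop the search. It builds a polynomial list of labellings of the $N$ sample units, and then assembles a CEG from that list by dynamic programming. The difficulty is to ensure that the list contains the correct labelling for every variable. About $\log(nN)$ preceding variables determine a position reliably, but trying all tuples of that length takes superpolynomial time. We show that a suitable tuple can be specified with a constant number of bits per variable, plus $O(\log n)$ bits in all.

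The first step removes those features of the order that have no effect on the model. Join $j<z$ if the stage of $X_z$ depends on $X_j$, meaning that two situations differing only at $j$ lie in different stages. Let $T(y)$ be the connected component of $y$ in the subgraph induced on $[y,n]$. The components of $T(y)\setminus\{y\}$ are sets $T(q)$, and we call these $q$ the *children* of $y$.

This defines the elimination forest of the dependence graph (Liu (1990)), in which $T(y)$ is the subtree rooted at $y$. From now on, parents and ancestors refer to this forest. If $j<z$ are joined then $z\in T(j)$, so the stage of a variable depends only on its ancestors. A node $q\ge t$ is *pending at $t$* if it has no parent in $[t,n]$. The subtrees of the nodes pending at $t$ are the components of $[t,n]$.

Multiplying the stage probabilities of the variables in $T(y)$ gives a law for $X_{T(y)}$ that depends on the ancestors of $y$. Call this random law $\sigma_y$, and put $\xi_y=(\sigma_y,X_y)$.

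**Lemma 1.** *For a CEG in $\mathcal C(\delta,\kappa,h)$:*

*(a) The conditional law of $X_{T(y)}$ given all other variables is $\sigma_y$. The future law at $s_t$ is the product of the $\sigma_q$ over the nodes $q$ pending at $t$.*

*(b) Each of $\sigma_y$ and $\xi_y$ takes at most $w$ values, each with probability at least $\kappa$. The stage of $y$ is a function of $\sigma_y$. If $q$ is a child of $y$, then $\sigma_q$ is a function of $\xi_y$. If $y$ is a root, then $\sigma_y$ is constant.*

*(c) The nodes pending at any $t$ have at most $w$ distinct parents.*

*Proof.* See Appendix A.

Part (b) rewrites the CEG as a probabilistic decision graph in the sense of Jaeger (2004). We fix a coding of the values of each $\sigma_y$ by integers in $[1,w]$, so that each function in (b) is a table of constant size. The remaining lemmas also concern a CEG in $\mathcal C(\delta,\kappa,h)$.

Within a subtree, recent outcomes reveal the current state. For stationary sources this is the synchronisation studied by Travers and Crutchfield (2011).

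**Lemma 2.** *Fix $y$ and a value $\alpha$ of $\sigma_y$, and list $T(y)$ as $z_1<z_2<\cdots$. Under $\alpha$, let $\zeta_i$ be the conditional law of $(X_{z_i},X_{z_{i+1}},\dots)$ given the earlier members of $T(y)$.*

*(a) The law $\zeta_i$ takes at most $w$ values, each with probability at least $\kappa^{w+1}$.*

*(b) It is determined by its marginal on its first $h$ variables.*

*(c) For every $\ell\ge1$, a rule describable in $O(\ell)$ bits guesses $\zeta_i$ from the preceding $\ell$ members of $T(y)$, with error probability at most $Ce^{-\ell/C}$. The same holds for $s_t$ and the $\ell$ variables preceding $t$.*

*Proof.* See Appendix B.

Separation now supplies the detectable dependence that a faithfulness assumption would otherwise have to provide.

**Lemma 3.** *There are constants $r$ and $c_0>0$ such that, for every $y$:*

*(a) For every partition of $T(y)$ into nonempty sets $A$ and $B$, there are a value $\alpha$ of $\sigma_y$ and a set $U\subseteq T(y)$ with $|U|\le r$ such that*
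$$\|\alpha_U-\alpha_{U\cap A}\otimes\alpha_{U\cap B}\|\ge c_0 .$$
*Here subscripts denote marginals.*

*(b) Let $\alpha,\alpha'$ be values of $\sigma_y$, and let $I$ be a block of at most $h$ consecutive members of $T(y)$. Consider the possible conditional laws of $X_I$ given the earlier members of $T(y)$. If none is possible under both $\alpha$ and $\alpha'$, then $\|\alpha_U-\alpha'_U\|\ge c_0$ for some $U\subseteq T(y)$ with $|U|\le r$.*

*Proof.* See Appendix C.

Rough knowledge of $\sigma_y$ is therefore enough to find the set $T(y)$ exactly. Let $\varepsilon_0$ be a small constant, fixed in Appendix D.

**Definition 2.** A *proxy* for $\sigma_y$ is a map $f$ from records to $[1,w]$ such that $P(f(X)\ne\sigma_y)\le\varepsilon_0$. A sample is *good* for $f$ if, for every $U$ with $|U|\le2r+1$, the empirical law of $(f(X),X_U)$ is within $2\varepsilon_0$ of the law of $(\sigma_y,X_U)$.

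**Lemma 4.** *From the name of $y$, a proxy for $\sigma_y$ and a sample good for it, one can compute the following in polynomial time.*

*(a) The set $T(y)$, the subtrees of the children of $y$, and the trees of the forest, all as unordered sets of names.*

*(b) For any distinct values $e,e'$ of $\xi_y$, a list $\mathcal O_y(e,e')$ of child subtrees. It includes every child subtree containing a set of at most $r$ variables whose laws given $e$ and given $e'$ are at distance at least $c_0$. Each listed subtree comes with an event on at most $r$ of its variables and a threshold. The probability of the event is at least $c_0/8$ above the threshold given $e$, and at least $c_0/8$ below it given $e'$.*

*Proof.* See Appendix D.

Lemma 4 does not identify the root of a child subtree. Information of that kind will be enumerated. We say that something is computed *with $b$ bits of advice* if an algorithm computes it for at least one binary string of length $b$. The string may depend on the CEG and on the sample. Trying all strings multiplies the running time by $2^b$.

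A *piece* with root $y$ is either $T(y)$, or a set $T(y)\setminus T(y')$ where $y'$ is a proper descendant of $y$.

**Lemma 5.** *Let $\Pi$ be a piece with root $y$, and let $f$ be a proxy for $\sigma_y$ with error at most $\varepsilon_0/2$. There are at most $|\Pi|$ proxies, not depending on the sample, with the following property. Given the set of names $\Pi$, the map $f$ and a sample good for these proxies, all the sets $T(z)$, $z\in\Pi$, can be computed in polynomial time with $O(|\Pi|)$ bits of advice.*

*Proof.* See Appendix E.

A window of the generating order need not be a union of a few pieces. It may contain many small sibling subtrees, drawn from a much larger family in which the data cannot single them out. The next lemma overcomes this by a dichotomy. If many siblings distinguish two states, any sufficiently large selection of them will serve. If few do, we can afford to specify the ones we need.

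**Lemma 6.** *There are $O(n^3)$ proxies, determined by the CEG, with the following property. Take any variable $t$, any integer $\Lambda\ge1$ and any sample good for these proxies. With $O(\Lambda+\log n)$ bits of advice one can construct, in polynomial time, a polynomial-time map $g$ such that a new observation $X$ satisfies*
$$P(g(X)\ne\sigma_t)\le Ce^{-\Lambda/C}.$$

*Proof.* See Appendix F.

With $\Lambda$ of order $\log(nN/\eta)$, all advice strings can be tried in polynomial time. One of them labels every unit of an independent sample correctly with high probability. This gives the list used in Theorem 1.

## 4 Two Examples

### 4.1 A Process with Unbounded Memory

Take binary variables and any subset $S$ of them. Let $X_t=1$ with probability $1/3$ if $\sum_{j\in S,\,j<t}X_j$ is even, and with probability $1/2$ if it is odd. This CEG lies in $\mathcal C(1/6,1/9,1)$ for every $n$ and $S$. When $S=V$, each variable depends on all its predecessors. When $S$ has long gaps, the position persists across them and the process mixes arbitrarily slowly. Theorem 1 covers all these cases without knowledge of $S$ or of the order.

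Larger values of $h$ admit CEGs that are not simple. For example, take a Bayesian network in which each variable depends only on the preceding $h$. Suppose its conditional probabilities are at least $p$, and any two rows of a table are equal or $\delta$ apart. It then lies in $\mathcal C(\delta,p^{h+1},h)$.

Now alter the first process so that all variables but the last are fair coins, and the last is a noisy parity of those in $S$. Conditions (A1) and (A2) still hold with constants independent of $n$, but the delay is unbounded. Learning this law is the noisy parity problem, even with the order given (Kearns et al. (1994)). Next, bias each coin by $2^{-n}$ whenever the running parity is odd. This restores (A3) with $h=1$ and violates (A1), and polynomially many observations cannot detect the change. So neither (A1) nor (A3) can simply be dropped if noisy parity is hard.

### 4.2 A Process that Hides its Order

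When $h=1$ and the order is known, positions can be found one variable at a time. For each current position and outcome, estimate the law of the next variable, and merge estimates that are within $\delta/2$. This is state merging as in Ron et al. (1998). It reaches total variation error $\varepsilon$ in time polynomial in $n$, $1/\delta$, $1/\kappa$ and $1/\varepsilon$.

For an unknown order we use the standard assumption on learning parity with noise (LPN; Blum et al. (1993)). Let $s$ be a uniform secret binary vector, and consider examples $(x,\langle s,x\rangle+e\bmod2)$ with $x$ uniform and $e$ Bernoulli$(\nu)$. The assumption is that, for some fixed $\nu\in(0,1/2)$, no randomised polynomial-time algorithm distinguishes such examples from uniform ones with constant advantage.

**Theorem 2.** *Under the LPN assumption, no algorithm does the following in time polynomial in $n,1/\delta,1/\kappa,1/\varepsilon$. Given independent observations from any binary CEG in $\mathcal C(\delta,\kappa,1)$ with unknown variable order, it returns, with probability at least $2/3$, a CEG whose law is within total variation distance $\varepsilon$ of the generating law.*

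*Proof.* See Appendix I.

The position in this example is a modular counter. A small cosine term makes every value of the counter a different stage. That term treats the counted variables symmetrically, so it does not reveal which of them come first. The identity of the first ones is the LPN secret.

## 5 Conclusions

Stage separation was proposed as a means to parsimony, and it also has a computational consequence. Together with fixed bounds on visit rates and delay, it allows a polynomial-time search to match the score of the generating CEG. The search needs neither the variable order nor the event tree.

The result is theoretical. The exponent produced by the proof is large, and we do not propose the enumeration of advice as a practical method. Theorem 2 excludes polynomial dependence on $1/\delta$ and $1/\kappa$ together, but it leaves open a running time of the form $f(\delta,\kappa,1)\,\mathrm{poly}(n,N)$ for simple CEGs.

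We also do not know whether (A2) can be removed. Moment NLPs favour separated stages without enforcing a separation that is uniform in $n$. A guarantee for parameters drawn from those priors would therefore have to allow occasional close stages and rare positions.

## Appendix A: Proof of Lemma 1

No stage outside $T(y)$ depends on a variable in $T(y)$, because a later neighbour of a member of $T(y)$ belongs to $T(y)$. The joint law is therefore $\sigma_y(x_{T(y)})$ times a factor free of $x_{T(y)}$. This gives the first claim of (a). The second follows by grouping the stage probabilities on $[t,n]$ by component.

Since $y$ is pending at $y$, the law $\sigma_y$ is a function of $s_y$. The first claim of (b) then follows from (A2). The stage vector of $y$ is a marginal of $\sigma_y$, and it identifies the stage by (A1). For a child $q$, the law $\sigma_q$ is a marginal of $\sigma_y(\cdot\mid X_y)$. A root has no ancestors, so its $\sigma$ is constant.

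For (c), let $\mathcal A_m$ be the vector space of real functions of $s_t$ that are determined by $X_1,\dots,X_m$. These spaces increase with $m$ and have dimension at most $w$. Let $q$ be pending at $t$, with parent $p$. Then $\sigma_q$ is a function of $s_t$, and also a function of $X_1,\dots,X_p$.

As $T(p)$ is connected, some stage in $T(q)$ depends on $X_p$. By positivity and (A1), so does $\sigma_q$. Hence $\mathcal A_p\ne\mathcal A_{p-1}$, which can happen for at most $w$ values of $p$. ∎

## Appendix B: Proof of Lemma 2

We first show that, for $t\le m$ and any positions $u,v$,
$$P(s_m=v\mid s_t=u)\ \text{ is either } 0 \text{ or at least }\kappa^{w+1}.\tag{1}$$
The argument is familiar from products of stochastic matrices; compare Lorenz (2005). Put $f_m(v)=P(s_t=u\mid s_m=v)$, and let $S_m$ be its support. Each value of $f_{m+1}$ is an average of values of $f_m$, and by (A2) the nonzero weights are at least $\kappa$. All edges leaving $S_m$ enter $S_{m+1}$.

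If no other edge enters $S_{m+1}$, the least nonzero value of $f$ does not decrease. Otherwise it is at least $\kappa$ times its previous value, and
$$P(s_{m+1}\in S_{m+1})\ge P(s_m\in S_m)+\kappa .$$
The second case occurs at most $w$ times. So every nonzero value of $f_m$ is at least $\kappa^w$, and (1) follows because $P(s_m=v)\ge\kappa$.

(a) Condition on an assignment to $[1,y)$ that gives $\sigma_y=\alpha$. Then $X_{T(y)}$ has law $\alpha$ and is independent of the other later variables. Hence $\zeta_i$ is a marginal of the future law at $s_{z_i}$, and (1) applies.

(b) Take two assignments to $z_1,\dots,z_{i-1}$ whose laws $\zeta,\zeta'$ agree on their first $h$ variables. Complete both by the same values of all other variables before $z_i$, with $\sigma_y=\alpha$. The resulting future laws are $\zeta\otimes\mu$ and $\zeta'\otimes\mu$ for a common $\mu$. They agree on $[z_i,z_i+h)$, so the two positions coincide. Thus $\zeta=\zeta'$.

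(c) If at most $\ell$ members precede $z_i$, compute $\zeta_i$ exactly from transition tables. Otherwise, for a value $u$ of $\zeta_{i-\ell}$, let $P_u$ be the law of the next $\ell$ members. Let $ux$ be the value of $\zeta_i$ reached from $u$ after outcomes $x$.

By (b) and the block property, distinct states have laws for the next $h$ members whose Hellinger affinity is at most $\varrho$. If $ux\ne vx$, the two states are distinct at every intermediate step. Summing one block at a time gives
$$\sum_{x:\,ux\ne vx}\sqrt{P_u(x)P_v(x)}\le\varrho^{\lfloor\ell/h\rfloor}.\tag{2}$$

Fix $\beta>0$ with $e^{\beta h}\varrho<1$, and round every log stage probability to within $\beta$. Write $\tilde P_u$ for the resulting likelihoods. If $\tilde P_v(x)\ge\tilde P_u(x)$ then $P_u(x)\le e^{2\beta\ell}P_v(x)$. Hence, for any set $E$ of outcomes,
$$P_u\big(E\cap\{\tilde P_v\ge\tilde P_u\}\big)\le e^{\beta\ell}\sum_{x\in E}\sqrt{P_u(x)P_v(x)}.\tag{3}$$

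The rule chooses $v$ to maximise $\tilde P_v(x)$ and outputs $vx$. By (2) and (3), its error probability is at most $we^{\beta\ell}\varrho^{\lfloor\ell/h\rfloor}\le Ce^{-\ell/C}$. Its transition tables and rounded probabilities take $O(\ell)$ bits. The proof for $s_t$ is identical. ∎

## Appendix C: Proof of Lemma 3

In each part we choose a small constant $\varepsilon$. We then choose a constant $\ell$ for which the error in Lemma 2(c) is at most $\varepsilon$.

(a) Since $T(y)$ is connected, it has a least member $z$ whose stage depends on a member of the other side of the partition. By symmetry assume $z\in A$. Choose $\alpha$ under which this dependence occurs. Under $\alpha$, the members of $A$ before $z$ are independent of the members of $B$ before $z$.

Let $I$ be the $h$ members of $T(y)$ just before $z$, or all the earlier members if there are fewer. The conditional law of $X_I$ given the members before $I$ has the form $G\otimes G'$. Here $G$ is a law on $I\cap A$ determined by the earlier members of $A$, and $G'$ is its counterpart for $B$. Put
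$$Y=(G,X_{I\cap A}),\qquad Y'=(G',X_{I\cap B}).$$
These are independent. By Lemma 2(a), each pair of their values has probability at least $\kappa^{2w+2+h}$.

By Lemma 2(b), the stage vector of $z$ is a function $\theta(Y,Y')$. It depends on a member of $B$, so there are values $a_0,b_1,b_2$ with
$$\|\theta(a_0,b_1)-\theta(a_0,b_2)\|\ge\delta .$$

Let $U$ consist of $z$, the block $I$ and the $\ell$ members before $I$. By Lemma 2(c), $G$ can be guessed from those $\ell$ members with error at most $\varepsilon$. By independence, we may fix the $B$-coordinates in this rule at their most favourable values. This gives a guess that uses only $A$ and has no larger error. Treat $G'$ likewise.

We obtain an event $E$ on $(U\cap A)\setminus\{z\}$ and events $E_1,E_2$ on $U\cap B$ such that $E\cap E_i$ differs from $\{Y=a_0,\,Y'=b_i\}$ on a set of probability at most $2\varepsilon$. For small $\varepsilon$, both events $E\cap E_i$ have probability at least $\kappa^{2w+2+h}/2$. Moreover, the conditional laws of $X_z$ given these two events are at least $\delta/2$ apart.

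Under $\alpha_{U\cap A}\otimes\alpha_{U\cap B}$, the same two conditional laws coincide. Conditioning on an event of probability $p$ multiplies total variation distance by at most $2/p$. Hence the distance in (a) is bounded below by a positive constant.

(b) Let $W$ be the $\ell$ members of $T(y)$ before $I$, put $U=W\cup I$, and let $d=\|\alpha_U-\alpha'_U\|$. Lemma 2(c) gives a map $F(X_W)$, taking values among the block laws possible under $\alpha$, that equals the true block law except with probability $\varepsilon$. Averaging gives
$$E_\alpha\|\alpha(X_I\in\cdot\mid X_W)-F(X_W)\|\le\varepsilon .$$
Define $F'$ in the same way for $\alpha'$. Its corresponding error, averaged under $\alpha$, is at most $\varepsilon+d$. Also
$$E_\alpha\|\alpha(X_I\in\cdot\mid X_W)-\alpha'(X_I\in\cdot\mid X_W)\|\le2d .$$
By hypothesis and the block property, $\|F-F'\|\ge\gamma$ everywhere. Thus $\gamma\le2\varepsilon+3d$, and $\varepsilon=\gamma/4$ gives $d\ge\gamma/6$. ∎

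## Appendix D: Proof of Lemma 4

(a) Let $(\xi,T)$ be $(\sigma_y,T(y))$, or $\xi_y$ together with a child subtree, or a constant together with a tree of the forest. In each case Lemma 1 shows that, given $\xi$, the vector $X_T$ is independent of all other variables. Its conditional law is the $\sigma$ of the root of $T$.

For disjoint sets $U,U'$ of size at most $r$, put
$$\Delta(U,U')=E\,\big\|P_{U\cup U'}(\cdot\mid\xi)-P_U(\cdot\mid\xi)\otimes P_{U'}(\cdot\mid\xi)\big\|.$$
Let $\hat\Delta$ be its empirical version, with the proxy in place of $\sigma_y$, and put $\tau=\kappa c_0/(2r)$. The quantity $\Delta$ is Lipschitz in the joint law of $(\xi,X_{U\cup U'})$, and every value of $\xi$ has probability at least $\kappa$. We can therefore fix $\varepsilon_0<\kappa/2$ so small that a good sample has two properties. First, $|\hat\Delta-\Delta|\le\tau/3$. Second, the empirical law of any $r$ variables given a value of $\xi_y$, computed with the proxy, is within $c_0/8$ of the true conditional law.

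Consider the following *closure procedure*. Start from $A=\{v\}$ with $v\in T$. Maximise $\hat\Delta(U,U')-\tau|U'|$ over $U\subseteq A$ and $U'\subseteq V\setminus A$. If the maximum is positive, add $U'$ to $A$ and repeat. Otherwise stop.

Suppose $A\subseteq T$. Then $\Delta(U,U')=\Delta(U,U'\cap T)$. If $U'$ has members outside $T$, deleting them loses at most $2\tau/3$ and saves at least $\tau$. So every maximiser has $U'\subseteq T$.

If $A\ne T$, Lemmas 1(b) and 3(a) give a pair with $\Delta\ge\kappa c_0$. Its objective is at least $\kappa c_0-\tau/3-r\tau>0$. If $A=T$, the maximum is zero. The procedure therefore returns $T$. Running it from $y$, from each member of $T(y)\setminus\{y\}$, and from each variable, with the respective choices of $\xi$, proves (a).

(b) List a child subtree if some event on at most $r$ of its variables has empirical conditional probabilities $\hat p$ given $e$ and $\hat p'$ given $e'$ with $\hat p-\hat p'\ge c_0/2$. Take $(\hat p+\hat p')/2$ as the threshold. Both claims follow from the accuracy $c_0/8$. ∎

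## Appendix E: Proof of Lemma 5

We split pieces recursively, in the manner of the balancing of expression trees by Brent (1974). Let $\Pi$ have root $y$ and size $M$, and choose $z\in\Pi$ as follows.

- If $\Pi=T(y)$, take the deepest node with $|T(z)|>M/2$.
- If $\Pi=T(y)\setminus T(y')$, take the last node on the path from $y$ to the parent of $y'$ such that $|T(y)\setminus T(z)|\le M/2$.

In both cases, every member of $T(y)$ that precedes $z$ lies in $\Pi$. In the second case this is because all members of $T(y')$ come after $z$.

The law $\sigma_z$ is a marginal of the state $\zeta_i$ of Lemma 2 for which $z_i=z$. Given $\sigma_y$, it can therefore be guessed from $O(\log 2M)$ members of $\Pi$ with error at most $\varepsilon_0/(4M^2)$. The advice identifies $z$ and these members, in order, by their indices in the set of names $\Pi$. It also describes the rule for each value of $\sigma_y$. This takes $O(\log^2 2M)$ bits.

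Substituting the proxy for $\sigma_y$ gives a proxy for $\sigma_z$, whose error we bound below. Lemma 4 then yields $T(z)$ and the subtrees $T(q)$ of the children of $z$.

Now recurse on the nonempty sets among $\Pi\setminus T(z)$ and the $\Pi\cap T(q)$. These are pieces. The first keeps the proxy for $\sigma_y$. For each of the others, a proxy for $\sigma_q$ is obtained from $X_z$ and the proxy for $\sigma_z$ through a table of $O(1)$ bits. We charge that table to the new piece.

Sizes decrease strictly along the recursion. Every proxy therefore has error at most
$$\frac{\varepsilon_0}{2}+\frac{\varepsilon_0}{4}\sum_{M\ge1}M^{-2}<\varepsilon_0 .$$
Every member of $\Pi$ is chosen as $z$ exactly once. The proxies to which Lemma 4 is applied are thus $|\Pi|$ in number, and their definition does not involve the sample.

It remains to count the advice. In the first case, every new piece has size at most $M/2$. In the second, every new piece has size at most $M/2$ or is a whole subtree. So the sizes of the pieces containing a given variable halve at least every two steps. Charge each member of a piece of size $M$ an amount $O(M^{-1}\log^2 2M)$. The charges to each variable sum to $O(1)$, and the total is $O(|\Pi|)$. ∎

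## Appendix F: Proof of Lemma 6

For each $y$, fix a proxy for $\sigma_y$ that has error at most $\varepsilon_0/2$ and reads a constant number of variables. Lemma 2(c), applied to $s_y$, provides one. To *anchor* $y$ is to give its name and this proxy as advice. This takes $O(\log n)$ bits and makes the output of Lemma 4 available for $y$.

The proxies in the statement are these, together with those of Lemma 5 for every piece. For the latter, the starting proxy is obtained from the anchor of the root of the piece, or from the anchor of its parent. There are $O(n^3)$ in all.

**Step 1: the ancestors of $t$.** Let $W=[t-\Lambda,t)\cap[1,n]$. Call $y<t$ *open* if $T(y)$ meets $[t,n]$. Call an open node *special* if it is the parent of a node pending at $t$, or if it has at least two open children.

The open nodes form a forest whose leaves are parents of nodes pending at $t$. By Lemma 1(c), there are at most $2w$ special nodes. Any other open node has exactly one open child, and the subtrees of its remaining children end before $t$.

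The non-special open nodes in $W$ thus form at most $2w$ paths, each followed by a different special node. If such a path starts at $y$ and is followed by $y'$, then the piece $T(y)\setminus T(y')$ lies in $W$. Anchor $y$ and $y'$, which gives this piece as a set, and apply Lemma 5. Also anchor the special nodes in $W$.

Let $\Omega$ be the union of these pieces and special nodes. With $O(\Lambda+\log n)$ bits we have found $\Omega$ and all the sets $T(z)$, $z\in\Omega$. This gives the ancestor relation on $\Omega$. The set $\Omega$ contains every open node of $W$, and in particular every ancestor of $t$ in $W$.

If $t\le\Lambda$, all the ancestors of $t$ lie in $\Omega$. A further $O(\Lambda)$ bits mark them and give the tables of Lemma 1(b), and $g$ computes $\sigma_t$ exactly. Assume from now on that $t>\Lambda$. We may also assume $\Lambda>2w$, since otherwise the claim is trivial.

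**Step 2: hypotheses.** Choose an interval $J=[j,k)\subseteq W$ that contains no special node and has length at least $(\Lambda-2w)/(2w+1)$. Consider a node $q$ pending at $j$ whose subtree meets $J$.

- If $q$ is open, then $T(q)\cap J\subseteq\Omega$. Indeed, the path from $q$ to a member of $T(q)\cap J$ stays in $J$, and its last open node is not special. That member therefore lies in one of the pieces of Step 1.
- If $q$ is not open, then $T(q)\subseteq W$. We call such a subtree *short*.

The short subtrees are disjoint, so their total size is at most $\Lambda$.

Anchor the parents $p$ of the nodes pending at $j$, of which there are at most $w$. Let $Z=(\xi_p)_p$. This vector takes at most $w^w$ values. It determines $\sigma_q$ for every $q$ pending at $j$, and so it determines $s_j$.

Let $q_0$ be the node pending at $j$ with $t\in T(q_0)$. Its subtree is not short. Apart from $t$, the path from $q_0$ to $t$ lies in $\Omega$. So $O(\Lambda)$ further bits specify a map $\Theta$, composed of the tables along this path, such that $\sigma_t=\Theta(Z,X)$.

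For each pair of distinct values $e,e'$ of $Z$, we construct a test that selects one of the two. It will use $O(\Lambda)$ bits of advice and satisfy
$$P\big(Z=e,\ \Theta(e,X)\ne\Theta(e',X),\ \text{the test selects }e'\big)\le Ce^{-\Lambda/C},\tag{4}$$
and likewise with $e$ and $e'$ exchanged.

These tests suffice. Let $g(X)=\Theta(e,X)$ for any $e$ that wins against every $e'$ with $\Theta(e',X)\ne\Theta(e,X)$, and define $g(X)$ arbitrarily if there is no such $e$. By (4), the true value $Z$ has this property except with probability $Ce^{-\Lambda/C}$. When it does, any other value with the property gives the same output.

**Step 3: many distinguishing siblings.** Suppose that, for some $p$ with $e_p\ne e'_p$, the list $\mathcal O_p(e_p,e'_p)$ has at least $\Lambda$ members. Take the first $\Lambda$. Select $e$ if the number of their events that occur exceeds the sum of their thresholds, and select $e'$ otherwise. Given $\xi_p$, these events are independent by Lemma 1(a). Hoeffding's inequality bounds either error by $\exp(-\Lambda c_0^2/32)$, which gives (4).

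**Step 4: few distinguishing siblings.** Suppose instead that all these lists have fewer than $\Lambda$ members. With at most $w\Lambda$ bits, mark the listed subtrees that are short. Apply Lemma 5 to each marked subtree, at a total cost of $O(\Lambda)$ bits. Call the unmarked short subtrees *omitted*, and let $D$ be $J$ with the omitted subtrees removed.

Every member of $D$ lies in $\Omega$ or in a marked subtree. Also, $D$ meets each subtree pending at $j$ in an initial segment of that subtree. With $O(\Lambda)$ further bits we can therefore specify $D$, the pending subtree to which each member belongs, the tables of Lemma 1(b) on $D$, and the rounded stage probabilities. We can then evaluate the likelihoods $P_e(x_D)$ and $P_{e'}(x_D)$, given $Z=e$ and $Z=e'$, to within factors $e^{\pm\beta|D|}$. The test selects the larger rounded likelihood.

For $j\le m\le k$ and an assignment $x$ to $D\cap[j,m)$, let $\nu_e^m(x)$ be the conditional law, given $Z=e$ and $x$, of the variables of $[m,n]$ outside the omitted subtrees.

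*Claim.* If $m+h\le k$ and $\nu_e^m(x)\ne\nu_{e'}^m(x)$, then the marginals of these laws on $D\cap[m,m+h)$ are at least $\gamma$ apart.

To prove the claim, consider an omitted subtree $T(q)$. Its laws under $e$ and $e'$ are equal, or else it was left off the relevant list. In either case its two laws are at distance less than $c_0$ on every set of at most $r$ variables. By Lemma 3(b), there are two assignments to $T(q)\cap[j,m)$, one under $e$ and one under $e'$, that give the same conditional law on $T(q)\cap[m,m+h)$.

Complete $x$ with these assignments for all omitted subtrees. We obtain two positions of $X_m$. Their future laws differ, because the marginals $\nu_e^m(x)$ and $\nu_{e'}^m(x)$ differ. By (A3), they differ already on $[m,m+h)$. Both are products over the subtrees pending at $j$, and their omitted factors agree on this block. So they differ on $D\cap[m,m+h)$, and the block property proves the claim.

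Let $E$ be the set of $x_D$ with $\nu_e^k(x_D)\ne\nu_{e'}^k(x_D)$. Equal laws remain equal after conditioning on the same outcomes. So on $E$ the laws $\nu^m_e$ and $\nu^m_{e'}$ differ for every $m\le k$. Applying the claim one block at a time, as in (2), gives
$$\sum_{x_D\in E}\sqrt{P_e(x_D)P_{e'}(x_D)}\le\varrho^{\lfloor|J|/h\rfloor}.$$

Finally, $\Theta(e,X)$ is the conditional law of $X_{T(t)}$ under $\nu_e^k(X_D)$, given the observed values on $T(q_0)\cap[k,t)$. Hence $\Theta(e,X)\ne\Theta(e',X)$ implies $X_D\in E$. By (3), the probability in (4) is at most $e^{\beta|J|}\varrho^{\lfloor|J|/h\rfloor}\le Ce^{-\Lambda/C}$.

There are only a constant number of pairs $e,e'$, so the total advice is $O(\Lambda+\log n)$. ∎

## Appendix G: Proof of Theorem 1

**The list of labellings.** Split the sample into two halves, and take $\Lambda=\lceil C\log(nN/\eta)\rceil$ with $C$ large. Run the construction of Lemma 6 on the first half for every advice string of the permitted length, discarding runs that fail or exceed the time bound. Use each resulting map to label the second half. Then exchange the roles of the halves.

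Let $\Phi$ contain the constant labellings and all concatenations of a labelling of the first half with a labelling of the second. Its size and construction time are at most $(nN/\eta)^C$.

Let $\lambda_y$ be the labelling of the sample by the true values of $\sigma_y$. With probability at least $1-\eta$, the following statements hold together.

1. Both halves are good for the proxies of Lemma 6, and the whole sample is good for every $\sigma_y$, regarded as its own proxy.
2. $\lambda_y\in\Phi$ for every $y$.

The first involves $n^{O(1)}$ tables of constant size, fixed independently of the sample. Hoeffding's inequality bounds its failure probability by $\eta/2$ when $N\ge C\log(n/\eta)$. For the second, condition on one good half and fix correct advice for each $y$. The other half is independent of the resulting maps. A union bound over variables and units gives failure probability at most $nNCe^{-\Lambda/C}\le\eta/2$.

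**Candidate forests.** For $\lambda\in\Phi$ and $v\in V$, let $T(\lambda,v)$ be the output of the closure procedure started from $v$, with $\lambda$ as the conditioning variable. Run the procedure again from every other member of this set, now conditioning on $(\lambda,X_v)$, and call the outputs *child sets*. Keep the pair $(\lambda,v)$ if two conditions hold:

- the child sets partition $T(\lambda,v)\setminus\{v\}$;
- every label used by $\lambda$ occurs in the sample with every outcome of $X_v$.

A *candidate tree* at a kept pair $(\lambda,v)$ is defined recursively. It groups the labels of $\lambda$ into stages for $v$. For each child set, it contains a candidate tree at a kept pair $(\lambda',v')$ such that $T(\lambda',v')$ is that child set and, on the sample, $\lambda'$ is a function of $(\lambda,X_v)$. If there are children, one of them is designated *last*.

A *candidate forest* has one candidate tree, with a constant root labelling, on each of the sets that the closure procedure returns for a constant conditioning variable. We require these sets to partition $V$. We also require that every path from a root takes at most $w$ steps to children that are not last.

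A candidate forest defines a CEG. The second condition for keeping a pair ensures that the functions from $(\lambda,X_v)$ to $\lambda'$ are defined on all their arguments. Composing them gives the label, and hence the stage, of each variable as a function of its ancestors. Order the variables depth first, visiting last children last.

Just before $v$, the stages of all remaining variables are determined by the remaining outcomes, the label of $v$, and the labels and outcomes of at most $w$ ancestors. These are the ancestors that still have unvisited children. So $v$ has at most $w^{2w+1}$ positions, and the graph can be written down in polynomial time. On the sample, the composed labels equal the chosen labellings. The score of this CEG is therefore the sum of the scores of the tables formed from those labellings.

**Optimisation.** For a kept pair and $0\le d\le w$, let $F_d(\lambda,v)$ be the best score of a candidate tree at $(\lambda,v)$ whose paths take at most $d$ steps to children that are not last. Put $F_{-1}=-\infty$.

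To compute $F_d(\lambda,v)$, first maximise the score of $v$ over the constant number of groupings of its labels. Then, for each choice of last child set, add the best admissible value of $F_d$ for that set and the best admissible values of $F_{d-1}$ for the others. Keep the best choice. This is an AND/OR recursion in the sense of Dechter and Mateescu (2007).

Processing the pairs by increasing $|T(\lambda,v)|$ finds the best candidate forest in time polynomial in $n$, $N$ and $|\Phi|$. The algorithm returns its CEG. If there is no candidate forest, it returns the independence model.

**The generating CEG is a candidate.** On the event above, Lemma 4 shows that $T(\lambda_y,y)=T(y)$, that the child sets are the true ones, and that the top-level sets are the true trees. Since $2\varepsilon_0<\kappa$, every value of $\xi_y$ occurs in the sample. So all the pairs $(\lambda_y,y)$ are kept. Lemma 1(b) supplies the groupings and the required functional relations.

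It remains to check the condition on paths. At each node, designate as last the child whose subtree has the largest maximum. Suppose the path to $y$ steps to a child that is not last at the nodes $p_1,\dots,p_d$. Let $T_i$ be the subtree of the last child of $p_i$. Then $p_i<y<\max T_i$, so $\{p_i\}\cup T_i$ contains the parent of a node pending at $y$. These $d$ sets are disjoint, and Lemma 1(c) gives $d\le w$.

The true forest is therefore a candidate, and its count tables are those of the generating CEG. The best candidate scores at least as well. ∎

## Appendix H: Proofs of Corollaries 1 and 2

*Corollary 1.* Here constants may also depend on the prior. For each variable of the generating CEG, (A1) and (A2) bound the prior density below on a neighbourhood of constant radius around the true stage vectors. The prior thus gives mass at least $N^{-C}$ to stage vectors whose entries are all at least $e^{-1/N}$ times the true ones.

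The marginal likelihood of the generating CEG is therefore at least $N^{-Cn}P^{\otimes N}(\text{data})$. A marginal likelihood never exceeds the maximised likelihood. So, for each of the stated scores, Theorem 1 gives
$$\hat P^{\otimes N}(\text{data})\ge N^{-Cn}P^{\otimes N}(\text{data})\tag{5}$$
with probability at least $1-\eta$.

We finish with the usual counting argument (Barron and Cover (1991)). The estimate $\hat P$ is specified by a forest on $V$, by $O(n)$ tables of constant size, and by $O(n)$ counts. It therefore lies in a fixed family of at most $(nN)^{Cn}$ laws. For a fixed law $Q$, apply Markov's inequality to the square root of the likelihood ratio. It shows that (5) holds with $Q$ in place of $\hat P$ with probability at most $N^{Cn/2}e^{-NH^2(P,Q)}$. A union bound over the family completes the proof. ∎

*Corollary 2.* Under conserving and uniform propagation, the total hyperparameter of a stage is $\bar\alpha$ times the probability of that stage under the uniform law on records. It is divided equally among the outcomes. In a candidate forest, the uniform probabilities of the labels of a child are positive linear combinations of those of its parent. They all lie in $[w^{-n},1]$.

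Carry this vector of probabilities in the state of the dynamic programme. After each step, round its entries down to integer powers of $e^{\omega}$, where $\omega=\varepsilon/(4Nn^2)$. There are at most $(Cn/\omega)^w$ rounded vectors, and the accumulated error in each logarithm is at most $n\omega$.

Multiplying $\alpha$ by a factor between $e^{-s}$ and $e^{s}$ changes $\log\{\Gamma(\alpha+x)/\Gamma(\alpha)\}$ by at most $sx$. The computed score of every candidate is therefore within $2Nn^2\omega=\varepsilon/2$ of its true score. The optimiser loses at most $\varepsilon$. ∎

## Appendix I: Proof of Theorem 2

An LPN example, viewed as a vector in $\{0,1\}^m$, has law $2^{-m}\{1+(1-2\nu)\chi_S\}$. Here $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, and the nonempty set $S$ consists of the support of the secret and the label coordinate.

Assume $m\ge4$, and let $q$ be the power of two with $m\le q<2m$. Put $a=1/(16q^3)$ and $b=a^2/2$. For large $m$, we can replace each example by a uniform vector with a suitable probability, so that the coefficient $1-2\nu$ becomes $b$.

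Give each of the $m$ coordinates weight $1$. Append independent fair bits with weights $q/2,q/4,\dots,2$. Let $d_i$ be the weight of variable $i$, and put
$$\phi(x)=\frac{2\pi}{q}\sum_i d_ix_i+\frac{\pi}{2q}.$$
Accept each extended example with probability $(1+a\cos\phi)/2$. The accepted examples have law
$$P_S(x)\propto(1+a\cos\phi(x))(1+b\chi_S(x)).$$
If the original examples were uniform, the accepted ones have the known law $P_0\propto1+a\cos\phi$. None of these steps uses $S$. Computing the cosines to exponential precision has a negligible effect.

**Both laws are simple, separated CEGs.** Order the appended bits by decreasing weight, then the members of $S$, then the rest. Let $c_t=\sum_{i<t}d_ix_i\bmod q$.

The appended weights are even. So until $S$ has been read, $\chi_S$ is a function of $c_t$ and the remaining variables. Afterwards, the factor $1+b\chi_S$ cancels on conditioning. Under either law, the future law therefore depends on the past only through $c_t$.

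The first variable has a single position, so take $t\ge2$. Put
$$R_t=\prod_{i\ge t}\cos\frac{\pi d_i}{q},\qquad \psi(c)=\frac{\pi}{q}\Big(2c+\sum_{i\ge t}d_i\Big)+\frac{\pi}{2q}.$$
We have $\prod_{i\ge2}\cos(\pi/2^i)=2/\pi$ and $\cos(\pi/q)^q\ge1/4$. Hence $R_t>1/7$. Summing over the remaining variables gives
$$P_0(X_t=0\mid c_t=c)-P_0(X_t=1\mid c_t=c)=\frac{a\sin(\pi d_t/q)\,R_{t+1}\sin\psi(c)}{1+aR_t\cos\psi(c)}.\tag{6}$$

Take $c\not\equiv c'\pmod q$. Half the difference of $\psi(c)$ and $\psi(c')$ is at least $\pi/q$ from every multiple of $\pi$. Half their sum is an odd multiple of $\pi/(2q)$. Since $q$ is even, it is at least $\pi/(2q)$ from every zero of the cosine. Hence
$$|\sin\psi(c)-\sin\psi(c')|\ge4/q^2 .$$

As $\sin(\pi d_t/q)\ge2/q$, the numerators in (6) for $c$ and $c'$ differ by at least $a/q^3=16a^2$. Each fraction is within $2a^2$ of its numerator. The two stage vectors under $P_0$ are thus at least $6a^2$ apart.

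Passing from $P_0$ to $P_S$ changes any conditional probability by at most $2b/(1-b)\le3b$. Under $P_S$ the two vectors are therefore at least $3a^2$ apart. For both laws, the stages and the positions are exactly the reachable residues $c_t$.

Under the uniform law, $c_t$ is uniform on a subgroup of $\mathbb Z_q$. Both $P_0$ and $P_S$ have density at least $1/2$ with respect to the uniform law. Every edge thus has probability at least $1/(4q)$, and both laws belong to $\mathcal C(a^2,1/(4q),1)$.

**The reduction.** Let $\mu=E_{P_0}\chi_S$, so that $|\mu|\le2a$. Then
$$\|P_S-P_0\|=\frac{b(1-\mu^2)}{2(1+b\mu)}\ge\frac b4 .$$
Run the supposed algorithm with $\varepsilon=b/16$. This takes time polynomial in $m$. With probability at least $2/3$, its output $Q$ satisfies $\|Q-P_0\|\le b/16$ if the examples were uniform, and $\|Q-P_0\|\ge3b/16$ if they were LPN examples.

Both $Q$ and $P_0$ can be evaluated in polynomial time. So
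$$\|Q-P_0\|=E_{P_0}(1-Q/P_0)_+$$
can be estimated to within $b/32$, with high probability, from polynomially many draws of $P_0$. This distinguishes the two cases with constant advantage, contradicting the LPN assumption. ∎

## References

Abbeel, P., Koller, D. and Ng, A. Y. (2006). Learning factor graphs in polynomial time and sample complexity. *Journal of Machine Learning Research* 7.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37.

Bhargava, V., Dutta, P., Ghosh, S. and Tengse, A. (2024). The complexity of order-finding for ROABPs. arXiv preprint.

Blum, A., Furst, M., Kearns, M. and Lipton, R. J. (1993). Cryptographic primitives based on hard learning problems. *CRYPTO*.

Brent, R. P. (1974). The parallel evaluation of general arithmetic expressions. *Journal of the ACM* 21.

Chechetka, A. and Guestrin, C. (2007). Efficient principled learning of thin junction trees. *Advances in Neural Information Processing Systems* 20.

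Chow, C. K. and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory* 14.

Clark, A. and Thollard, F. (2004). PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research* 5.

Collazo, R. A. and Smith, J. Q. (2016). A new family of non-local priors for chain event graph model selection. *Bayesian Analysis* 11, 1165–1201.

Cowell, R. G. and Smith, J. Q. (2014). Causal discovery through MAP selection of stratified chain event graphs. *Electronic Journal of Statistics* 8, 965–997.

Dechter, R. and Mateescu, R. (2007). AND/OR search spaces for graphical models. *Artificial Intelligence* 171.

Freeman, G. and Smith, J. Q. (2011). Bayesian MAP model selection of chain event graphs. *Journal of Multivariate Analysis* 102.

Jaeger, M. (2004). Probabilistic decision graphs: combining verification and AI techniques for probabilistic inference. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems* 12.

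Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *Journal of the Royal Statistical Society, Series B* 72.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. E. and Sellie, L. (1994). On the learnability of discrete distributions. *STOC*.

Leonelli, M. (2026). Staged directed acyclic graphs for context-specific causal discovery in health data. arXiv:2612.32378.

Leonelli, M. and Varando, G. (2022). Structural learning of simple staged trees. arXiv:2203.04390.

Liu, J. W. H. (1990). The role of elimination trees in sparse factorization. *SIAM Journal on Matrix Analysis and Applications* 11.

Lorenz, J. (2005). A stabilization theorem for dynamics of continuous opinions. *Physica A* 355.

Mossel, E. and Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability* 16.

Narasimhan, M. and Bilmes, J. (2004). PAC-learning bounded tree-width graphical models. *Uncertainty in Artificial Intelligence*.

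Ron, D., Singer, Y. and Tishby, N. (1998). On the learnability and usage of acyclic probabilistic finite automata. *Journal of Computer and System Sciences* 56.

Silander, T. and Leong, T.-Y. (2013). A dynamic programming algorithm for learning chain event graphs. *Discovery Science*, 201–216.

Smith, J. Q. and Anderson, P. E. (2008). Conditional independence and chain event graphs. *Artificial Intelligence* 172, 42–68.

Strong, P. and Smith, J. Q. (2022). Scalable model selection for staged trees: mean-posterior clustering and binary trees. arXiv:2211.07228.

Travers, N. F. and Crutchfield, J. P. (2011). Asymptotic synchronization for finite-state sources. *Journal of Statistical Physics* 145.
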